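# TELLING SOCIAL INFLUENCE FROM PREFERENCE HETEROGENEITY IN AGGREGATE COUNTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Event counts generated by people reflect both what individuals prefer and how they respond to one another. This paper determines when aggregate data can separate the two in a gated latent class logit model. Fixed gates select a connected family of consideration sets, a common influence matrix feeds aggregate shares back into utilities, and shares are observed under known utility shifts. The true population has finitely many classes, but a rival explanation may use any distribution of gates and utilities. We give a condition on the consideration sets and the ranks of their classes that is necessary and sufficient for every population with those sets and ranks to be identified, together with its influence matrix. When everyone considers every alternative, six linearly independent classes always suffice and five need not. We construct a five-class population with congestion whose shares are reproduced exactly, under every shift, by individuals who do not interact. With sparse gates, it suffices that two different consideration sets cross each cut of the alternatives.

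## 1 INTRODUCTION

Crimes and bicycle rentals are individual decisions, but they are usually recorded as counts per place and time. Such counts admit two kinds of explanation: people may differ in their preferences, or they may react to each other. The distinction matters for policy, because only the second kind involves an externality. Separating them is a central difficulty in the study of social interactions (Manski, 1993; Glaeser et al., 1996).

The paper *Preference-Driven Spatial-Temporal Counting Process Models* (hereafter PDST) proposes to uncover both from counts. It combines latent classes, sparse consideration gates and a matrix of mutual influence, with the aim of tracing how interventions spread. It does not ask whether the data determine these objects. Its influence matrix enters only through its row sums, so matrices with equal row sums make the same predictions. We therefore keep its gated classes and let influence act on realized activity, as in Brock & Durlauf (2002).

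We ask for a strong form of identification. An estimated social effect is not convincing if it disappears when more classes are allowed. So the true population has finitely many classes, while its rivals may have an arbitrary distribution of types. We assume throughout that influence is linear and common to everyone, that gates do not respond to it, and that all utility shifts are observed and enter with a common unit coefficient.

We make three contributions. First, we prove that the influence matrix and the population are identified under an explicit condition on consideration sets and ranks (Theorem 1). This needs no genericity, no bound on the strength of influence and no equilibrium selection rule. Second, we construct an unidentified population for every configuration of sets and ranks that violates the condition (Theorem 2). Third, we derive consistent estimation without knowledge of the number of classes, and a counterpart for counts observed without interventions (Section 6).

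## 2 RELATED WORK

**Identification of Social Interactions** Manski (1993) formulated the reflection problem. Brock & Durlauf (2001; 2002; 2007) showed how the nonlinearity of discrete choice and variation in individual covariates help to overcome it. Glaeser et al. (1996) and Graham (2008) use the excess variance of group aggregates, and Bayer & Timmins (2007) use instruments in location choice. Recent work recovers features of interactions between types from individual choices (Volpe, 2026) and treats choice under congestion (Bhattacharya & Makiranta, 2026). Much of this literature concerns unobserved group shocks, which we exclude. *Our confounder is unrestricted individual heterogeneity, and our data contain no individual covariates.*

**Mixed Logit and Consideration Sets** Mixed logit with unrestricted coefficients approximates general random utility models (McFadden & Train, 2000). Without interactions, identification has been studied for mixing distributions (Fox et al., 2012), market-level demand (Berry & Haile, 2014) and consideration (Abaluck & Adams-Prassl, 2021). Mouzouni (2026) observes that, near uniform loads, congestion in expert routing approximately acts as a change of temperature. *We determine when feedback can be absorbed exactly into the mixing distribution at a fixed temperature.*

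**Free Probability** The link between mean-field interaction and free convolution is known for two alternatives. Kabluchko (2022) relates the zeros of the Curie–Weiss partition function, and the backward heat flow, to free Brownian motion. Biane (1997) analyzes free convolution with the semicircle law, including its edge behavior. Heinävaara (2023) realizes the spectral measures of all combinations of two Hermitian matrices, after a transform, as projections of one planar measure. *Our construction draws on these ideas. To our knowledge, the dimension threshold and the identification criterion are new.*

## 3 BACKGROUND

There are $M\ge2$ time-location cells, and $\Delta$ is the probability simplex in $\mathbb R^M$. The product $\circ$ and exponentials of vectors are coordinatewise. For $S\subset[M]$, let $T_S$ be the space of vectors supported on $S$ with sum zero. Write $T=T_{[M]}$, and let $P$ be the orthogonal projection onto $T$.

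### 3.1 GATED CHOICE

In PDST, a class has a nonnegative gate $g$ and a utility vector $U$. If utilities are shifted by $u$, it chooses cell $m$ with probability proportional to $g_m\exp(U_m+u_m)$. Its behavior depends only on its *type*, the point $p\in\Delta$ proportional to $g\circ e^U$. The support of $p$ is its *consideration set*.

A *population* is a Borel probability measure $\nu$ on $\Delta$. Define

$$\Lambda_\nu(u)=\int\log\langle p,e^u\rangle\,d\nu,\qquad D_\nu(u)=\nabla\Lambda_\nu(u)=\int\frac{p\circ e^u}{\langle p,e^u\rangle}\,d\nu .$$

The share map $D_\nu$ is real analytic. *Tilting* $\nu$ by a vector $c$ means replacing each $p$ by the normalization of $p\circ e^c$. This turns $D_\nu(u)$ into $D_\nu(u+c)$.

### 3.2 SOCIAL EQUILIBRIUM

Given an influence matrix $E$ and an intervention $v\in\mathbb R^M$, an *equilibrium* is a share vector satisfying

$$x=D_\nu(v+Ex).\tag{1}$$

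One exists by Brouwer's theorem. Adding $\mathbf 1a^\top$ to $E$ has no effect, and adding $c\mathbf 1^\top$ is a tilt. We therefore normalize all influence matrices by $E=PEP$. They need not be symmetric. The case $E=JP$ is the usual own-share model, with conformity for $J>0$ and congestion for $J<0$.

## 4 THE MODEL: GATED CLASSES WITH MUTUAL INFLUENCE

The true population is $\mu=\sum_{h=1}^H\pi_h\delta_{p^h}$, with all $\pi_h>0$. A pair $(\nu,E')$, where $\nu$ is any population, is *equivalent* to $(\mu,E)$ if the two have a common equilibrium for each $v$ in some set of positive Lebesgue measure. The pair $(\mu,E)$ is *identified* if no other pair is equivalent to it. An arbitrarily small open set of interventions is allowed, with any one equilibrium observed at each.

**Exposed Consideration Sets** Let $\mathcal S$ be the family of distinct consideration sets of $\mu$. Join two cells when some member of $\mathcal S$ contains both. We assume this graph on $[M]$ is connected, since otherwise the total share of each component never varies. For $S\in\mathcal S$, define:

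- $s_S$, the dimension of the span of the types whose consideration set is exactly $S$;
- $b_S$, the number of components of the graph on $[M]$ formed from $\mathcal S\setminus\{S\}$.

We call $S$ *exposed* if

$$b_S\ge2\quad\text{and}\quad s_S\le\min\{5,b_S\}.\tag{2}$$

## 5 IDENTIFICATION ANALYSIS

We first describe all possible discrepancies between equivalent influence matrices.

**Theorem 1.** *Let $\mu$ have finitely many classes and a connected family $\mathcal S$. Suppose $(\nu,E')$ is equivalent to $(\mu,E)$, and put $K=E'-E$.*

*(a) $K$ is symmetric, and $a^\top Ka'=0$ whenever $a\in T_S$ and $a'\in T_{S'}$ for distinct $S,S'\in\mathcal S$.*

*(b) For each $S\in\mathcal S$, the restriction of the form $K$ to $T_S$ has rank at most four. It vanishes unless $S$ is exposed.*

*(c) If no set is exposed, then $E'=E$ and $\nu=\mu$.*

In particular, the non-reciprocal part $E-E^\top$ is always identified. The next result shows that condition (2) cannot be improved.

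**Theorem 2.** *Fix a connected family $\mathcal S$ and integers $1\le s_S\le|S|$ for which some set is exposed. There is a finite-class population $\mu$ with these sets and ranks such that $(\mu,E)$ is unidentified for every $E$.*

*Moreover, for each $2\le M\le5$ there are a finite-class $\mu$ with positive types spanning $\mathbb R^M$, a constant $c>0$ and a population $\nu$ such that $(\mu,-cP)$ and $(\nu,0)$ have the same equilibria at every $v$. For $M=5$, the population $\mu$ has exactly five classes.*

Thus the absence of exposed sets is necessary and sufficient for *all* populations with given sets and ranks to be identified. We do not claim that every population with an exposed set is unidentified.

A *cut* is a partition of $[M]$ into two nonempty parts. A set crosses the cut if it meets both parts.

**Corollary 1.** *Let $\mu$ have finitely many classes.*

*(a) If every cut is crossed by two distinct consideration sets, or by the consideration sets of six linearly independent classes, then $(\mu,E)$ is identified for every $E$.*

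*(b) Under full consideration, and with all influence matrices restricted to the form $JP$, every such $(\mu,J)$ is identified if and only if $M\ge6$.*

The number six comes from geometry. Congestion has the effect of spreading a type into a cloud whose one-dimensional projections have square-root edges, as the semicircle law does. Caps of depth $t$ then carry mass of order $t^{3/2}$. On a boundary curved in $r$ directions, a probability measure can give such caps an average mass of order at most $t^{r/2}$. Hence $r\le3$. The extreme case is the uniform law on the sphere in $\mathbb R^4$, whose projections are semicircular, and a four-dimensional cloud accommodates five linearly independent types. Much of the proof is spent showing that flat directions of the boundary cannot hide further classes.

Sparse gates help through a different mechanism. A non-interacting individual cannot respond to a cell that she does not consider, whereas an interacting one can.

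## 6 CONSEQUENCES FOR COUNT DATA

### 6.1 A SPATIAL EXAMPLE

Divide the cells into three nonempty zones, and let three classes each consider a different pair of zones. Every cut is crossed by two of these sets. By Corollary 1, aggregate shares determine the three types, their weights and all $(M-1)^2$ influence parameters, against every possible form of heterogeneity in types.

### 6.2 ESTIMATION WITHOUT THE NUMBER OF CLASSES

Fix $\lambda<2$. If $\|E\|_{\rm op}\le\lambda$, then (1) has a unique solution $x_{\nu,E}(v)$. Suppose we observe i.i.d. pairs $(v_i,y_i)$, where $v_i$ has a Lebesgue density and $y_i$ is a one-hot event drawn from $x_{\mu,E}(v_i)$.

**Corollary 2.** *Under the assumptions of Theorem 1(c), with $\|E\|_{\rm op}\le\lambda$, let $(\hat\nu_N,\hat E_N)$ minimize $\sum_{i\le N}\|y_i-x_{\nu,E'}(v_i)\|^2$ over all populations $\nu$ and all $\|E'\|_{\rm op}\le\lambda$. Almost surely, $\hat E_N\to E$ and $\hat\nu_N\to\mu$ weakly.*

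### 6.3 COUNTS WITHOUT INTERVENTIONS

Let $E$ be symmetric. Suppose $n$ individuals have types $p^{(i)}$ whose empirical distribution converges to $\nu$. Let their choices $c_i$ have joint probability proportional to $\exp(nx^\top Ex/2)\prod_ip^{(i)}_{c_i}$, where $x$ is the vector of counts divided by $n$.

**Proposition 1.** *The shares satisfy a large deviation principle with rate function $\Lambda_\nu^*(x)-x^\top Ex/2+\mathrm{const}$, where $*$ denotes convex conjugation. Two pairs with symmetric influence have the same rate function if and only if they are equivalent.*

Theorems 1 and 2 therefore also describe what the large-population fluctuations of the counts determine.

## 7 CONCLUSION

For finite-class gated logit populations with common linear influence, we have characterized the consideration sets and ranks that guarantee separation of influence from arbitrary heterogeneity in types. Diversity helps: overlapping gates or six independent classes make imitation impossible, while five classes can still be imitated exactly. Convergence rates, class-specific influence and unobserved common shocks are not treated here.

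## APPENDIX OVERVIEW

Appendix A proves Theorem 1, Appendix B proves Theorem 2, and Appendix C proves the remaining statements. We use the following published results.

**(F1)** If $B_1,\dots,B_k\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(t,B_1,\dots,B_k,e^{B_1},\dots,e^{B_k})$ has transcendence degree at least $k$ over $\mathbb C(t)$ (Ax, 1971).

**(F2)** Components and boundaries of semialgebraic sets are semialgebraic. Outside a semialgebraic subset of dimension less than $d$, a semialgebraic set of dimension at most $d$ is locally a $d$-dimensional analytic manifold (Bochnak et al., 1998).

**(F3)** An entire function of exponential type that is bounded on $\mathbb R^d$ is the Fourier transform of a compactly supported distribution (Paley–Wiener–Schwartz). If each one-dimensional projection of such a distribution is supported in the corresponding projection of a compact convex set, then the distribution is supported in that set (Helgason, 1999).

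**(F4)** Let $\mathcal B\subset\mathbb R^4$ be a smooth convex body with support function $b$ and Gauss curvature $\mathcal K>0$. Let $\sigma$ have smooth surface density $\omega$ on $\partial\mathcal B$. Let $k(\theta)$ be the value of $(2\pi)^{3/2}\omega\mathcal K^{-1/2}$ at the point with outer normal $\theta$. Stationary phase (Hörmander, 1983, §7.7) gives, uniformly over unit vectors $\theta$ as $t\to\infty$,

$$\hat\sigma(t\theta)=t^{-3/2}\left[k(\theta)e^{-itb(\theta)+3\pi i/4}+k(-\theta)e^{itb(-\theta)-3\pi i/4}\right]+O(t^{-5/2}).\tag{3}$$

## A THEORETICAL DETAILS: IDENTIFICATION

### A.1 THE EQUIVALENCE EQUATION

**Lemma 1.** *The pairs are equivalent if and only if*

$$D_\nu\big(u+KD_\mu(u)\big)=D_\mu(u)\qquad\text{for all }u\in\mathbb R^M.\tag{4}$$

*In that case they have the same equilibria at every $v$, the matrix $K$ is symmetric, and $\mu$ and $\nu$ give the same mass to each consideration set. If $K=0$, then $\nu=\mu$.*

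*Proof.* If $x$ is a common equilibrium at $v$, then (4) holds at $u=v+Ex$. So the Lipschitz map $u\mapsto u-ED_\mu(u)$ sends the set where (4) holds onto a set of positive measure. The former set therefore has positive measure, and analyticity gives (4) everywhere.

Conversely, assume (4). The map $\Phi(u)=u+KD_\mu(u)$ is onto by Brouwer's theorem, and $v\mapsto v-KD_\nu(v)$ is a left inverse. Hence $\Phi$ is a diffeomorphism, and $x=D_\mu(u)$ holds exactly when $x=D_\nu(u+Kx)$. So the equilibria coincide.

Let $V_\mu=\nabla^2\Lambda_\mu(u)$ and $V_\nu=\nabla^2\Lambda_\nu(\Phi(u))$. A class with consideration set $S$ contributes to $V_\mu$ a positive semidefinite matrix with range $T_S$. By connectivity, $V_\mu$ is invertible on $T$. Differentiating (4) gives $V_\nu(I+KV_\mu)=V_\mu$. Thus $K=V_\nu^{-1}-V_\mu^{-1}$ on $T$, and $K$ is symmetric.

Put $u=t\mathbf 1_B$ in (4), sum the coordinates in $B$, and let $t\to\infty$. Since $KD_\mu$ is bounded, both populations give the same mass to types whose support meets $B$. Inclusion–exclusion gives the claim on consideration sets.

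If $K=0$, then $\Lambda_\nu=\Lambda_\mu$. Expanding at $e^u=\mathbf 1+tz$ shows that $\langle p,z\rangle$ has the same moments under both populations, for every $z$. Hence $\nu=\mu$. $\square$

### A.2 DIFFERENT CONSIDERATION SETS DECOUPLE

**Lemma 2.** *Under (4), $T_S$ and $T_{S'}$ are $K$-orthogonal for distinct $S,S'\in\mathcal S$.*

*Proof.* By symmetry we may assume that there is $j\in S\setminus S'$. Fix $y_i=e^{u_i}$ for $i\ne j$, and let $u_j=t\to\infty$. Put $m=\mu\{p_j>0\}=\nu\{p_j>0\}$. Then $D_\mu(u)$ tends to the rational function

$$x^\circ(y)=me_j+\sum_{h:\,p^h_j=0}\pi_h\frac{p^h\circ y}{\langle p^h,y\rangle}.$$

Let $A_i(y)=(e_i-e_j)^\top Kx^\circ(y)$. Let $\alpha_i$ and $\beta_i$ be the integrals of $p_i/p_j$ over $\{p_j>0\}$ under $\nu$ and $\mu$, respectively.

The quantity $e^t(m-D_\mu(u)_j)$ tends to $\sum_{i\ne j}\beta_iy_i$. By (4) it equals

$$\int_{p_j>0}\frac{\rho_t}{1+e^{-t}\rho_t}\,d\nu,\qquad \rho_t=\sum_{i\ne j}\frac{p_i}{p_j}\,y_i\,e^{(e_i-e_j)^\top KD_\mu(u)}.$$

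Fatou's lemma shows that each $\alpha_i$ is finite. Dominated convergence then gives

$$\sum_{i\ne j}\alpha_iy_ie^{A_i(y)}=\sum_{i\ne j}\beta_iy_i.\tag{5}$$

Exponentials of univariate rational functions with nonconstant pairwise differences are linearly independent over the rational functions. Indeed, divide a shortest relation by one of its terms and differentiate. This gives a shorter nontrivial relation, because $e^f$ is not rational for nonconstant rational $f$.

Let $i\in S\setminus\{j\}$, so that $\alpha_i>0$ by Lemma 1. If $A_i$ were nonconstant, restrict (5) to a segment on which it is nonconstant, and group exponents that differ by constants. The coefficient of $e^{A_i}$ would be positive, a contradiction. So $A_i$ is constant. The derivative of $x^\circ$ has range containing $T_{S'}$, and the vectors $e_i-e_j$ span $T_S$. The claim follows. $\square$

Let $m_S$ be the mass of the consideration set $S$, and let $\mu_S,\nu_S$ be the conditional populations. Put $K_S=m_SP_SKP_S$, where $P_S$ is the orthogonal projection onto $T_S$.

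**Lemma 3.** *For each $S\in\mathcal S$, equation (4) holds on $\mathbb R^S$ for $\mu_S$, the matrix $K_S$ and a tilt of $\nu_S$.*

*Proof.* By Lemma 2, $P_SKD_\mu(u)=K_SD_{\mu_S}(u)+c_S$ for a constant vector $c_S$. Hence

$$\delta_S(u)=D_{\nu_S}\big(u+K_SD_{\mu_S}(u)+c_S\big)-D_{\mu_S}(u)$$

depends only on the coordinates in $S$, and (4) reads $\sum_Sm_S\delta_S=0$.

Suppose $S$ is minimal under inclusion with $\delta_S\not\equiv0$. Set $u_j=jt$ for $j\notin S$, and let $t\to\infty$. For $S'\not\subset S$, both terms of $\delta_{S'}$ tend to the same vertex of $\Delta$. For $S'\subsetneq S$ we have $\delta_{S'}\equiv0$. So $\delta_S\equiv0$, a contradiction. $\square$

### A.3 A SINGLE CONSIDERATION SET

**Proposition 2.** *Suppose all $p^h$ have positive entries, and (4) holds for a symmetric $K\ne0$ with $K\mathbf 1=0$. Then:*

*(i) the types $p^h$ span a space of dimension at most five;*

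*(ii) $K$ has rank at most four;*

*(iii) if $K(e_i-e_j)=0$, then $p^h_i/p^h_j$ does not depend on $h$.*

We keep these hypotheses throughout this subsection. The plan is to continue (4) to negative values of $e^u$, up to the singularities that describe the convex hull of $\operatorname{supp}\nu$.

Define the open convex cone and the analytic map

$$C_\nu=\{w:\langle p,w\rangle>0\text{ for all }p\in\operatorname{supp}\nu\},\qquad F_\nu(w)=\int\frac{p}{\langle p,w\rangle}\,d\nu,$$

and define $C_\mu,F_\mu$ in the same way. Write $C=C_\nu$. For $y\in C_\mu$, put $x^h=p^h\circ y/\langle p^h,y\rangle$ and

$$X(y)=\sum_h\pi_hx^h,\qquad V(y)=\sum_h\pi_h\big(\operatorname{diag}x^h-x^hx^{h\top}\big),\qquad \varphi(y)=y\circ e^{KX(y)}.$$

Direct differentiation, with $\mathbf 1^\top K=0$, gives

$$d\varphi(y)\operatorname{diag}(y)=\operatorname{diag}(\varphi(y))\,(I+KV(y)),\qquad \det d\varphi(y)=\det(I+KV(y))=:\mathcal J(y).\tag{6}$$

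The function $\mathcal J$ is rational, and it equals $1$ on each positive coordinate axis.

For $w\in C$, put $x=w\circ F_\nu(w)$, $A(w)=Kx$ and $\psi(w)=w\circ e^{-A(w)}$. On the positive orthant, Lemma 1 gives

$$\varphi(\psi(w))=w,\qquad F_\mu(\psi(w))=e^{A(w)}\circ F_\nu(w),\tag{7}$$

$$\int\log\langle p,w\rangle\,d\nu=\sum_h\pi_h\log\langle p^h,\psi(w)\rangle+\tfrac12x^\top Kx+\mathrm{const}.\tag{8}$$

To check (8), differentiate using $\log w=\log\psi(w)+Kx$.

**Lemma 4.** *The map $\psi$ is a diffeomorphism of $C$ onto an open set $\Omega\subset C_\mu$, and (7) and (8) hold on $C$. On $Y=\partial\Omega\cap C_\mu$ we have $\mathcal J=0$, and $\varphi(Y)\subset\partial C$. All points of $\operatorname{supp}\nu$ have positive entries, and $A$ and $x^\top Kx$ are bounded on $C$.*

*Proof.* Consider the component of $\psi^{-1}(C_\mu)$ containing the orthant. The identities hold there by analyticity. If its points converge to a point of $C$, then $F_\mu\circ\psi$ stays bounded by (7). So each $\langle p^h,\psi\rangle$ stays away from zero. The component is therefore closed in $C$ and equals $C$. This proves the first claim.

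Let $y\in Y$. Then $w=\varphi(y)$ lies in $\overline C$. It is not in $C$, since otherwise $y=\psi(w)\in\Omega$. Suppose $\mathcal J(y)\ne0$. The local inverse of $\varphi$ on a ball around $w$ agrees with $\psi$ on an open set, and hence on the convex intersection of that ball with $C$. By (7), the function

$$t\mapsto\int\frac{d\nu}{\langle p,w\rangle+t}$$

then extends real analytically through $t=0$. By Stieltjes inversion, the law of $\langle p,w\rangle$ has no mass near zero. This contradicts $w\in\partial C$.

Next let $w\to e_j$ within the orthant. There $A$ is bounded, so a subsequence of $\psi(w)$ tends to a positive multiple of $e_j$. At that point $\mathcal J=1$, so it lies in $\Omega$. Hence $e_j\in C$, which means that $p_j>0$ on $\operatorname{supp}\nu$.

By compactness, ratios of coordinates of $F_\nu$ are bounded, as are those of $F_\mu$. By (7), differences of coordinates of $A$ are bounded. They sum to zero, so $A$ is bounded. Finally, $x^\top Kx=A^\top K^+A$, where $K^+$ is the pseudoinverse. $\square$

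The boundary $\partial C$ is the graph of a convex function over $T$. Below, "null" refers to $(M-1)$-dimensional Hausdorff measure. Convex functions are differentiable almost everywhere. So, outside a null subset of $\partial C$, exactly one point $n(w)\in\operatorname{supp}\nu$ satisfies $\langle n(w),w\rangle=0$. Call $w\in\partial C$ *polar* if $\int\langle p,w\rangle^{-1}d\nu=\infty$.

**Lemma 5.** *The polar points form a null set. In particular, $\operatorname{supp}\nu$ is infinite.*

*Proof.* Let $w$ be polar, with a unique $n=n(w)$. For $0<t\le1$, put

$$w_t=w+t\mathbf 1,\qquad f(t)=-\int\log\langle p,w_t\rangle\,d\nu,\qquad \ell(t)=\min_h\langle p^h,\psi(w_t)\rangle .$$

Since $A$ is bounded, so is $\psi(w_t)$, and (7) gives $-f'(t)=\|F_\nu(w_t)\|_1\asymp1/\ell(t)$. Thus $\ell(t)\to0$ as $t\to0$.

Let $\pi_*=\min_h\pi_h$. By (8), $f\ge\pi_*\log(1/\ell)-O(1)$. So $e^{-f/\pi_*}$ tends to zero and has bounded derivative. This gives $f(t)\ge\pi_*\log(1/t)-O(1)$. By dominated convergence, $f(t)/\log(1/t)\to\nu\{n\}$. Hence $n$ is an atom.

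Now $tF_\nu(w_t)\to\nu\{n\}\,n$, so boundedness of $A$ forces $K(n\circ w)=0$. The map $w\mapsto n\circ w$ takes $n^\perp$ isomorphically onto $T$, where $K\ne0$. So each of the countably many atoms confines $w$ to a subspace of codimension at least two.

Finally, if $\operatorname{supp}\nu$ were finite, every boundary point would be polar. $\square$

**Lemma 6.** *A dense subset of $\partial C$ is covered by connected, relatively open, analytic hypersurfaces $\Sigma$, called patches, with the following properties. The map $n$ is analytic on $\Sigma$, with derivative of constant rank $r$. The map $\psi$ extends continuously to $\Sigma$, analytically along $\Sigma$, and (7) holds there with $F_\nu$ finite. For $w\in\Sigma$ and $y=\psi(w)$, the range of $d\varphi(y)$ is $n(w)^\perp$, and*

$$\sum_{j\in B}p^h_jy_j\ne0\qquad\text{for all }h\text{ and all nonempty }B\subset[M].\tag{9}$$

*Proof.* By Lemma 4, $\Omega$ is a component of $C_\mu\setminus\{\mathcal J=0\}$. So $Y$ is semialgebraic, of dimension at most $M-1$. If $w\in\partial C$ is not polar, then $\psi(w+t\mathbf 1)$ converges as $t\downarrow0$, and (7) places the limit in $Y$. Hence $\varphi(Y)$ has full measure in $\partial C$.

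For a proper subset $B$, the hyperplane where (9) fails contains a coordinate axis, on which $\mathcal J=1$. It therefore meets $Y$ in dimension at most $M-2$. Remove these intersections from $Y$, along with the exceptional set in (F2) and the points where $\varphi|_Y$ is not an immersion. By the area formula, the removed points have null image.

Each remaining point has a connected neighborhood $Y_0$ in $Y$ on which (9) holds and $\varphi$ is an embedding. Its image $\Sigma$ is open in $\partial C$ by invariance of domain. There $n$ is the normal vector scaled to have sum one, so it is analytic. Restricting to open sets where its rank is constant preserves density. Since $d\varphi$ is singular on $Y_0$, its range is exactly the tangent space $n^\perp$.

It remains to prove continuity. Let $y\in Y_0$ and $w=\varphi(y)$. For a small ball $O$ around $y$, the compact set $\varphi(\overline\Omega\cap\partial O)$ misses $w$. It therefore misses a ball $O'$ around $w$. The connected set $\psi(O'\cap C)$ meets $O$ and avoids $\partial O$, so it lies in $O$. Thus $\psi(w')\to y$ as $w'\to w$ in $C$. Monotone convergence along $w+t\mathbf 1$ extends (7) to $w$. $\square$

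The second fundamental form $-\langle dn(z),z'\rangle$ of a patch is symmetric and positive semidefinite. Its kernel is $\ker dn$, because the entries of $dn(z)$ sum to zero.

**Lemma 7.** *Every patch has $r\le3$.*

*Proof.* Fix $w\in\Sigma$, and put $y_t=\psi(w+t\mathbf 1)$. Since $n(w)$ annihilates the range of $d\varphi(y_0)$,

$$t=\langle n(w),\varphi(y_t)-\varphi(y_0)\rangle=O(\|y_t-y_0\|^2).$$

The formula for $\psi$ gives $\|y_t-y_0\|=O(t+I_t(w))$, where

$$I_t(w)=\|F_\nu(w)-F_\nu(w+t\mathbf 1)\|_1=\int\frac{t\,d\nu}{\langle p,w\rangle(\langle p,w\rangle+t)}.$$

Hence $\liminf_{t\downarrow0}t^{-1/2}I_t(w)>0$ for every $w\in\Sigma$.

Suppose $r\ge4$. Choose a four-dimensional slice $w(s)$ of $\Sigma$, with $s$ in a small closed ball of $\mathbb R^4$, on which $\langle n(w(0)),w(s)\rangle$ has positive definite Hessian. For $p\in\operatorname{supp}\nu$ near $n(w(0))$, the function $s\mapsto\langle p,w(s)\rangle$ is nonnegative and uniformly strongly convex. For all other $p\in\operatorname{supp}\nu$, it is uniformly positive once the ball is small enough.

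In both cases $\langle p,w(s)\rangle\ge c\|s-s_p\|^2$ for some $s_p$ in the ball, with $c>0$ independent of $p$. Therefore

$$\int I_t(w(s))\,ds=O\left(\int_0^1\frac{t\rho^3\,d\rho}{\rho^2(\rho^2+t)}\right)=O(t\log(1/t)).$$

This contradicts Fatou's lemma applied to $t^{-1/2}I_t$. $\square$

Put $N_w=\ker dn(w)$, a subspace of dimension $M-1-r$. Near $w$, the fiber of $n$ through $w$ is a manifold with tangent space $N_w$. It also coincides there with the convex cone $\overline C\cap n(w)^\perp$. It is therefore a neighborhood of $w$ in $N_w$.

**Lemma 8.** *Let $w\in\Sigma$ and $z\in N_w$. Then $A(w+tz)$ is constant for small $t$. Put $q^h=p^h\circ e^{-A(w)}$ and $\lambda(p)=\langle p,z\rangle/\langle p,w\rangle$. The law of $\lambda$ under $\nu$ is $\sum_h\pi_h\delta_{\lambda(q^h)}$. Consequently,*

$$\operatorname{supp}\nu\subset\bigcup_h\big(N_w^\perp+\mathbb Rq^h\big).\tag{10}$$

*Proof.* Write $A(t)=A(w+tz)$, $y(t)=(w+tz)\circ e^{-A(t)}$ and $\xi(t)=n(w)\circ(w+tz)$. The normal is constant along this segment, so (6) and Lemma 6 give

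$$\xi(t)+V(y(t))K\xi(t)=0.\tag{11}$$

Suppose $A(t)$ is not constant. Choose a $\mathbb Z$-basis $B_1,\dots,B_k$ of the additive group generated by the analytic germs $A_j(t)-A_j(0)$. Write $A_j(t)-A_j(0)=\sum_ic_{ji}B_i(t)$ with integers $c_{ji}$.

The entries of $y(t)$ lie in the field $\mathbb C(t,e^{B_1},\dots,e^{B_k})$. Since $A(t)=KX(y(t))$ is rational in $y(t)$, each $B_i$ lies in that field too. By (F1), the $e^{B_i}$ are algebraically independent over $\mathbb C(t)$. The rational identity (11) therefore remains true when they are replaced by independent variables.

Set $t=0$, set the first variable equal to $s$, and set the others equal to $1$. With $c=(c_{j1})_j$, we get

$$\xi(0)+V\big(y(0)\circ s^{-c}\big)K\xi(0)=0.$$

The vector $c$ is nonzero and has sum zero, so $B=\arg\min_jc_j$ is a proper subset of $[M]$. By (9), as $s\to\infty$ each $x^h$ tends to a finite vector supported on $B$. Hence $\xi(0)$ vanishes outside $B$. But $n(w)$ is positive, and $w$ has no zero coordinate by (9). This contradiction shows that $A(t)$ is constant.

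Now (7) gives $F_\nu(w+tz)=\sum_h\pi_hq^h/\langle q^h,w+tz\rangle$. Pairing with $z$ yields

$$\int\frac{\lambda}{1+t\lambda}\,d\nu=\sum_h\frac{\pi_h\lambda(q^h)}{1+t\lambda(q^h)}.$$

The function $\lambda$ is defined $\nu$-almost everywhere because $F_\nu(w)$ is finite. It is bounded because $w\pm tz\in\overline C$ for small $t$. Comparing moments gives its law.

By continuity, each $p\in\operatorname{supp}\nu\setminus\{n(w)\}$ satisfies $\prod_h(\lambda(p)-\lambda(q^h))=0$ for every $z\in N_w$. Each factor is linear in $z$, so one of them vanishes identically. Together with $n(w)\in N_w^\perp$, this is (10). $\square$

*Proof of Proposition 2.* We first find a subspace $W$ with $\dim W\le5$ such that $\operatorname{supp}\nu\setminus W$ is finite and $W^\perp\subset N_w$ on some patch.

**Case 1: some patch $\Sigma$ has $r\ge1$.** Let $W$ be the span of $n(\Sigma)$. The set $n(\Sigma)$ lies in the finite union (10). By analyticity and connectedness, it lies in a single member. So $\dim W\le r+2\le5$.

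A vector $z\in W^\perp$ is tangent to $\Sigma$ and orthogonal to the range of $dn$. By symmetry of the second fundamental form, $z\in N_w$ for every $w\in\Sigma$.

Suppose $p_0,\dots,p_H$ are distinct points of $\operatorname{supp}\nu\setminus W$. Choose $z\in W^\perp$ orthogonal to none of them. The vectors $p_i/\langle p_i,z\rangle$ are distinct. Since $r\ge1$, the connected analytic hypersurface $\Sigma$ lies in no finite union of hyperplanes. So some $w\in\Sigma$ has distinct inner products with these vectors. Then $\lambda$ takes $H+1$ values on $\operatorname{supp}\nu\setminus\{n(w)\}$, contradicting Lemma 8.

**Case 2: all patches have $r=0$.** They cannot all have the same normal, since $\operatorname{supp}\nu$ would then be a single point. Take two different normals $n,n'$, and let $W$ be their span. On the first patch, $W^\perp\subset n^\perp=N_w$.

By (10), the support lies in finitely many two-dimensional subspaces containing $n$, and also in finitely many containing $n'$. Two such subspaces either both equal $W$ or meet $\Delta$ in at most one common point. So $\operatorname{supp}\nu\setminus W$ is finite.

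**The support lies in $W$.** Otherwise, the points of $\operatorname{supp}\nu\setminus W$ are isolated, and hence are atoms. Choose $z_0\in W^\perp$ with negative inner product with one of them. For all $z$ near $z_0$, the minimum of $\langle p,z\rangle$ over $\operatorname{supp}\nu$ is attained at one of these atoms. The points $z-\min_p\langle p,z\rangle\mathbf 1$ are then polar and fill an open subset of $\partial C$. This contradicts Lemma 5.

**Claims (i) and (ii).** Apply Lemma 8 with $z\in W^\perp$. Then $\lambda=0$ almost everywhere, so $\langle q^h,z\rangle=0$. Thus all $q^h$ lie in $W$, which proves (i).

Also $F_\nu(w+tz)=F_\nu(w)$, so constancy of $A$ gives $K(z\circ F_\nu(w))=0$. Since $F_\nu(w)$ is positive and lies in $W$, these vectors form a subspace of $T$ of dimension at least $M-5$. This proves (ii).

**Claim (iii).** Let $w=te_i+e_j$ with $t>0$. This point lies in $C$ by Lemma 4. The hypothesis gives $A_i(w)=A_j(w)$, so $\psi(w)$ is a multiple of $w$. By (7), $w\circ F_\nu(w)=X(w)$. Expanding in $t$ shows that $p_i/p_j$ has the same law under $\nu$ and $\mu$.

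Hence $\operatorname{supp}\nu$ lies in finitely many hyperplanes $\{p_i=cp_j\}$. One of them contains $W$. In Case 1 this follows from analyticity of $n$. In Case 2 it holds because the support is infinite and $\dim W=2$. So $p_i/p_j$ is constant under $\nu$, and therefore under $\mu$. $\square$

### A.4 PROOF OF THEOREM 1

Part (a) is Lemmas 1 and 2.

For (b), suppose $K_S\ne0$. Lemma 3 and Proposition 2 give $\operatorname{rank}K_S\le4$ and $s_S\le5$. If $i,j\in S$ lie in the same component of the graph of $\mathcal S\setminus\{S\}$, then $e_i-e_j\in\sum_{S'\ne S}T_{S'}$. By (a), $K_S(e_i-e_j)=0$. This forces $b_S\ge2$. By Proposition 2(iii), the ratios of coordinates within each component are common to all types with consideration set $S$. So $s_S\le b_S$, and $S$ is exposed.

For (c), connectivity gives $T=\sum_ST_S$. Parts (a) and (b) imply $K=0$, and Lemma 1 gives $\nu=\mu$. $\square$

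## B THEORETICAL DETAILS: EXACT IMITATION

We first construct examples with $M=5$ and $M=2$. We solve for the one-dimensional projections of the imitating population, and then prove that they come from a positive measure.

### B.1 THE PROJECTIONS

Take

$$p^h=\mathbf 1/M+\varepsilon\delta a^h,\qquad K=M^2\varepsilon^2P.$$

For $M=2$, use one class, with $a^0=0$. For $M=5$, let $a^1,\dots,a^4$ be an orthonormal basis of $T$, each with weight $\eta$, and give weight $1-4\eta$ to $a^0=0$. We will choose $\eta$, then $\delta$, then $\varepsilon$, each small and positive.

Extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors. For $\vartheta\in T_{\mathbb C}$, consider the following equations in $(\zeta,\kappa)\in\mathbb C\times T_{\mathbb C}$:

$$\kappa=M^2P\sum_h\pi_h\frac{p^h\circ y}{d_h},\qquad \sum_h\pi_h\frac{\langle p^h,e^{-\varepsilon\kappa}\rangle}{d_h}=1,\tag{12}$$

where $y=(\varepsilon\zeta\mathbf 1-\vartheta)\circ e^{-\varepsilon\kappa}$ and $d_h=\langle p^h,y\rangle/\varepsilon$.

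The function $d_h$ is holomorphic at $\varepsilon=0$, where it equals $\zeta-\delta\langle a^h,\vartheta\rangle+\langle\vartheta,\kappa\rangle/M$. At $\varepsilon=\delta=0$, all $d_h$ equal one number $d$. In the unknowns $(d,\kappa)$, the system is then $\kappa=-M\vartheta/d$ and $1/d=1$. Its Jacobian is invertible, and its solution has $\zeta=1+\langle\vartheta,\vartheta\rangle$.

By the implicit function theorem, (12) has a solution $\zeta(\vartheta),\kappa(\vartheta)$ that is jointly holomorphic for $\|\vartheta\|\le5$ and small $\varepsilon,\delta$. It is real for real arguments. The second equation gives $\zeta(0)=1$.

For $\theta/z$ small, define $G(z,\theta)$ by

$$zG=\zeta(G\theta),\qquad G\sim1/z.\tag{13}$$

Then $zG$ is a holomorphic function of $\theta/z$ near zero.

**Lemma 9.** *For small $\varepsilon,\delta$ and every real unit vector $\theta\in T$, we have $G(z,\theta)=\int\rho_\theta(s)(z-s)^{-1}ds$ for a probability density*

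$$\rho_\theta(s)=\frac{h(s,\theta)}{2\pi}\sqrt{(s+b(-\theta))(b(\theta)-s)},\qquad -b(-\theta)\le s\le b(\theta).$$

*Here $h$ and $b$ are analytic and close, with their first two derivatives, to $1$ and $2$. Inside the interval, $2\operatorname{Re}G(s+i0,\theta)=R(s,\theta)$ with $R$ analytic for $|s|<3$. For $M=5$, the parameters can be chosen so that $\partial_s^3R<0$ for real $|s|\le5/2$.*

*Proof.* The function $\zeta(G\theta)-zG$ is uniformly close to $G^2-zG+1$ for $|G|\le4$. This also holds for complex $\theta$ near the real sphere with $\langle\theta,\theta\rangle=1$. By Rouché's theorem, it has two roots in $|G|<4$ when $|z|\le3$.

Their sum $R$ and their squared difference are holomorphic, and close to $z$ and $z^2-4$. The squared difference therefore factors as $(z-a)(z-b)h^2$, with $a,b,h$ close to $-2,2,1$ and real for real arguments. Cauchy estimates control their derivatives.

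For $|z|>5/2$, exactly one root lies in $|G|<1$, and it is the solution (13). On $5/2<|z|<3$ it equals

$$\tfrac12\left(R-h\sqrt{(z-a)(z-b)}\right).$$

So it extends to a bounded holomorphic function off $[a,b]$. Cauchy's formula gives the density and the real part. The symmetry $G(-z,-\theta)=-G(z,\theta)$ gives $\rho_{-\theta}(s)=\rho_\theta(-s)$, and hence $a(\theta)=-b(-\theta)$.

Now let $M=5$ and $\varepsilon=0$, and use coordinates in the basis $a^1,\dots,a^4$. By (12), $\omega=\zeta-\langle\vartheta,\vartheta\rangle$ satisfies $\sum_h\pi_h/(\omega-\delta\langle a^h,\vartheta\rangle)=1$. Equivalently,

$$\omega=1+\eta\sum_{k\ge1}\delta^k\omega^{-k}\sum_i\vartheta_i^k.$$

Hence $\omega=1+\sum_k\delta^kc_k(\vartheta)$, with $c_k$ homogeneous of degree $k$. On the sphere, $c_4(\theta)=\eta\sum_i\theta_i^4+O(\eta^2)$. Fix $\eta$ so small that $c_4>0$ there.

Write $\zeta(G\theta)-zG=q(G)+e(G)$, where $q$ collects the terms of degree at most two in $G$. Then $e=\delta^3c_3G^3+\delta^4c_4G^4+O(\delta^5)$. The sum $R_0$ of the roots of $q$ is affine in $z$, and

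$$R=R_0-\frac1{2\pi i}\oint_{|G|=4}\log(1+e/q)\,dG=R_0-\frac1{2\pi i}\oint_{|G|=4}\frac eq\,dG+O(\delta^6).$$

The integral $(2\pi i)^{-1}\oint G^k q^{-1}dG$ is a polynomial in $z$ of degree $k-1$, with leading coefficient $1+O(\delta^2)$. Therefore

$$\partial_z^3R=-6\delta^4c_4(\theta)+O(\delta^5).$$

Fix $\delta$ so that this is uniformly negative. It stays negative for small $\varepsilon$. $\square$

### B.2 POSITIVITY

**Lemma 10.** *With these parameters, there is a probability measure $\nu_0$ on the ball of radius $3$ in $T$ whose projection on each unit vector $\theta$ has density $\rho_\theta$.*

*Proof.* For $M=2$ the space $T$ is a line, and the claim is Lemma 9. So identify $T$ with $\mathbb R^4$.

Since $zG$ is holomorphic in $\theta/z$, the $k$-th moment of $\rho_\theta$ extends to a homogeneous polynomial $m_k$ of degree $k$. These satisfy $|m_k(\theta)|\le c^{k+1}\|\theta\|^k$ on $\mathbb C^4$. Thus $\chi=\sum_k(-i)^km_k/k!$ is entire of exponential type. For real $t$ and unit $\theta$,

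$$\chi(t\theta)=\int e^{-its}\rho_\theta(s)\,ds,$$

so $\chi$ is bounded on $\mathbb R^4$.

As $b$ is $C^2$-close to $2$, it is the support function of a smooth convex body $\mathcal B$ with positive curvature. By (F3), $\chi$ is the Fourier transform of a distribution $\nu_0$ supported in $\mathcal B$. It remains to prove that $\nu_0\ge0$.

*The interior.* For $\operatorname{Im}z>0$ we have $\int_0^\infty t^3\chi(t\theta)e^{itz}dt=-\partial_z^3G(z,\theta)$. Apply Fourier inversion in polar coordinates with the damping factor $e^{-\tau t}$. Pair $\theta$ with $-\theta$, and let $\tau\downarrow0$. On compact subsets of the interior of $\mathcal B$, the numbers $\langle\xi,\theta\rangle$ stay away from the endpoints of the support of $\rho_\theta$. The limit is therefore uniform there. So in the interior, $\nu_0$ is the function

$$f(\xi)=-\frac1{2(2\pi)^4}\int_{S^3}\partial_s^3R(\langle\xi,\theta\rangle,\theta)\,d\theta>0.$$

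*The boundary.* Near its upper endpoint, $\rho_\theta(s)$ is $\sqrt{b(\theta)-s}$ times an analytic function. Let $\beta(\theta)>0$ be the value of that function at the endpoint. The endpoint expansion of the Fourier integral shows that $\chi(t\theta)$ has exactly the form (3), with $k(\theta)=\Gamma(3/2)\beta(\theta)$.

By (F4), some measure $\sigma$ with smooth positive density on $\partial\mathcal B$ has the same leading term. The Fourier transform of $\nu_0-\sigma$ is then bounded and $O(\|\theta\|^{-5/2})$, so it lies in $L^2(\mathbb R^4)$. Hence $\nu_0-\sigma$ is a function. It vanishes outside $\mathcal B$ and equals $f$ inside.

Thus $\nu_0=\sigma+f\mathbf 1_{\mathcal B}\,d\xi$ is positive, and its mass is $\chi(0)=1$. $\square$

### B.3 PROOF OF THEOREM 2

**The basic examples.** Let $\nu$ be the image of $\nu_0$ under $\xi\mapsto\mathbf 1/M+\varepsilon\xi$. For small $\varepsilon$, this is a population with positive types.

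Consider $w=\varepsilon z\mathbf 1-\theta$ in the cone where $z>0$ and $\|\theta\|/z$ is small enough that $w>0$ and (13) applies. Put $\kappa=\kappa(G\theta)$ and $\tilde y=w\circ e^{-\varepsilon\kappa}$. By (13), the vector $y$ in (12) at $\vartheta=G\theta$ is $G\tilde y$. With $x=D_\mu(\log\tilde y)$, the two equations in (12) become

$$\log w=\log\tilde y+Kx,\qquad \sum_j\frac{x_j}{w_j}=\frac G\varepsilon .$$

By Lemma 10, $G/\varepsilon=\int\langle p,w\rangle^{-1}d\nu$.

The first equation shows that $\tilde L(w)=\Lambda_\mu(\log\tilde y)+x^\top Kx/2$ has gradient $(x_j/w_j)_j$. By the second, the difference $\tilde L(w)-\Lambda_\nu(\log w)$ has zero derivative in the direction $\mathbf 1$. This difference is homogeneous of degree zero. Letting $t\to\infty$ in $w+t\mathbf 1$ shows that it is constant. Hence $D_\nu(\log w)=x$.

This is (4) on an open set, and so everywhere. We have obtained examples with $K=cP$, $c>0$, for five cells with five linearly independent classes and for two cells with one class.

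For $K=cP$, equation (4) reads $D_\nu(u+cD_\mu(u))=D_\mu(u)$. Send some coordinates of $u$ to $-\infty$ in the five-cell example. The same identity then holds for the restricted and renormalized types. This gives examples on $m=2,3,4$ cells whose types span $\mathbb R^m$. Taking $E=-cP$ and $E'=0$ proves the second part of the theorem.

**General families.** Let $S$ be exposed, and put $m=\max\{2,s_S\}$, so that $m\le\min\{5,b_S\}$. Take a basic example $(\mu^\circ,\nu^\circ,c)$ on $m$ cells with rank $s_S$.

Merge the components of the graph of $\mathcal S\setminus\{S\}$ into $m$ groups $B_1,\dots,B_m$. Each group meets $S$, and every other consideration set lies within one group. Let $Q:\mathbb R^M\to\mathbb R^m$ sum coordinates within groups. Lift a type on $m$ cells by spreading its $i$-th entry uniformly over $S\cap B_i$.

Let $\mu$ consist of the lift of $\mu^\circ$, with mass $m_S$, and any classes of the prescribed ranks on the other sets. Put

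$$K=(c/m_S)\,PQ^\top QP\ne0.$$

Let $\bar u_i$ be the logarithm of the average of $e^{u_j}$ over $S\cap B_i$. Then, up to a multiple of $\mathbf 1$,

$$KD_\mu(u)=Q^\top\big(cD_{\mu^\circ}(\bar u)+\gamma\big)$$

for a constant $\gamma\in\mathbb R^m$. This shift is constant on each group. It therefore affects neither the other classes nor choices within a group.

Obtain $\nu$ from $\mu$ by replacing the lift of $\mu^\circ$ with the lift of $\nu^\circ$ tilted by $-\gamma$. The identity for the basic example gives (4). So $(\nu,E+K)$ is equivalent to $(\mu,E)$ for every $E$. $\square$

## C REMAINING PROOFS

*Proof of Corollary 1.* The hypothesis of (a) implies connectivity. If $S$ were exposed, a component of the graph of $\mathcal S\setminus\{S\}$ would define a cut crossed only by $S$. The classes with that set have rank at most five, a contradiction. So Theorem 1(c) applies.

For (b), a nonzero multiple of $P$ has rank $M-1$. Theorem 1(b) excludes it when $M\ge6$, and Lemma 1 then gives $\nu=\mu$. Theorem 2 gives counterexamples when $M\le5$. $\square$

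*Proof of Corollary 2.* The covariance matrix of a one-hot vector has operator norm at most $1/2$. So (1) is a fixed-point equation for a uniform contraction, and $x_{\nu,E'}(v)$ is continuous in $(\nu,E',v)$.

The parameter space is compact and metrizable, and the loss is bounded and continuous. The uniform law of large numbers therefore applies. Almost surely, every limit point of the estimators minimizes $\mathbb E\|x_{\nu,E'}(v)-x_{\mu,E}(v)\|^2$. Such a point is equivalent to $(\mu,E)$, so it equals $(\mu,E)$ by Theorem 1. $\square$

*Proof of Proposition 1.* Without interaction, the scaled log moment generating functions converge to the finite, differentiable function $\Lambda_\nu$. The Gärtner–Ellis theorem gives the rate function $\Lambda_\nu^*$. Exponential tilting by the bounded continuous function $x^\top Ex/2$ gives the stated rate function (Dembo & Zeitouni, 1998).

Suppose two pairs have the same rate function $I$. For any $v$, a minimizer $x$ of $I(x)-\langle v,x\rangle$ satisfies $v+Ex\in\partial\Lambda_\mu^*(x)$ and $v+E'x\in\partial\Lambda_\nu^*(x)$. It is therefore a common equilibrium.

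Conversely, assume (4). Then $D_\mu$ and $D_\nu$ have the same range. With $x=D_\mu(u)$, differentiation gives $\Lambda_\nu(u+Kx)=\Lambda_\mu(u)+x^\top Kx/2+\mathrm{const}$. Hence

$$\Lambda_\nu^*(x)=\Lambda_\mu^*(x)+x^\top Kx/2+\mathrm{const}$$

on that range, which contains the relative interiors of both effective domains. Closed convex functions are determined by their limits along segments from the relative interior. So the identity holds everywhere, and the normalized rate functions agree. $\square$
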